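# Minty's Theorem for Regular Convex Couplings on Reflexive Banach Spaces of Dimension at Least Two Is Equivalent to Nonnegative Cross-Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational-like inequalities whose skew-symmetric bifunction is drawn from a family of convex functions $c(\cdot,y)$ on a reflexive Banach space of dimension at least two. The coupling $c$ is assumed regular. This means that it is $C^3$, satisfies twist conditions under which every slope occurs at every point, and obeys uniform bounds on bounded sets that are automatic in finite dimension. We prove that every maximal $c$-monotone operator has an everywhere defined Bregman resolvent if and only if the cost $-c$ has nonnegative cross-curvature. No compactness or growth condition is needed. The Ma–Trudinger–Wang condition does not suffice, even in its strict form. Finally, we show that on bounded products of balls in $\mathbb R^n$, $n\ge2$, no local condition on $c$ characterizes the corresponding property, namely that maximal $c$-monotone sets are $n$-dimensional manifolds.

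## 1. Introduction

In what follows, $X$ is a real reflexive Banach space with dual $X^*$. Aldosary et al. [1], continuing the work of Preda et al. [2], studied the problem of finding $u$ in a closed convex set $C$ such that

$$\mathcal G(v,u;u)+b(u,v)-b(u,u)\ge0,\qquad \forall v\in C. \tag{1}$$

The trifunction $\mathcal G$ is antisymmetric in its first two variables, convex in the first, and relaxed monotone. The bifunction $b$ is convex in its second variable and skew-symmetric, that is, $b(u,u)-b(u,v)-b(v,u)+b(v,v)\ge0$. Each step of their algorithm evaluates the Bregman resolvent of (1). To make this resolvent everywhere defined, they impose continuity conditions on data given on the whole of $C$.

Ordinary monotone problems need no such conditions. In 1962, Minty [3] proved that maximality alone makes the resolvent everywhere defined in Hilbert space. The corresponding theorem in reflexive spaces is found in Rockafellar [4]. This is what makes proximal methods available for set-valued and partially defined operators. We ask when Minty's theorem survives the passage to nonlinear bifunctions.

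Let $Y$ be a Banach space, let $c\colon X\times Y\to\mathbb R$ be convex in its first variable, and let $T\subset X\times Y$. We consider the following problem: find $(u,y)\in T$ such that

$$c(v,y)-c(u,y)\ge0,\qquad\forall v\in X. \tag{2}$$

The operator $T$ is called *$c$-monotone* if, for all $z=(x,y)$ and $z'=(x',y')$ in $T$,

$$\sigma(z,z'):=c(x,y)+c(x',y')-c(x,y')-c(x',y)\ge0. \tag{3}$$

If $Y=X^*$ and $c(x,y)=\langle y,x\rangle$, then (3) is ordinary monotonicity and (2) is the inclusion $0\in Tu$.

If $T$ is single-valued, then (3) says exactly that $b(u,v)=c(v,Tu)$ is skew-symmetric. Equivalently, $\mathcal G(v,u;w)=c(v,Tw)-c(u,Tw)$ is generalized relaxed $\alpha$-monotone in the sense of [1, 2], with $\alpha=0$.

For a convex differentiable function $g$, the resolvent of [1] takes the form

$$\operatorname{res}^g_T(w)=\{u:\ \exists y\in Tu\ \ \forall v\in X,\ \ c(v,y)-c(u,y)+\langle\nabla g(u)-\nabla g(w),v-u\rangle\ge0\}. \tag{4}$$

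Relation (3) is also familiar in optimal transport, where $-c$ is the cost. In 2005, Ma, Trudinger and Wang [5] introduced a curvature condition on costs (in brief, MTW), and Loeper [6] later found its geometric meaning. Kim and McCann [7] studied the stronger condition of nonnegative cross-curvature. Figalli et al. [8] showed that it characterizes convexity of the class of $c$-convex functions, and Léger et al. [9] extended it to infinite dimensions.

Concerning $c$-monotone sets, McCann et al. [10] proved that for nondegenerate costs in dimension $n$ they lie locally *inside* $n$-dimensional Lipschitz manifolds. Ghoussoub and Moameni [11] obtained selfdual representations for them. For the related surjectivity question in CAT(0) spaces, see Chaipunya [12]. These results do not decide whether maximal $c$-monotone operators have everywhere defined resolvents.

We decide this for regular couplings (Assumption 1) when $\dim X\ge2$: Minty's theorem holds if and only if the cross-curvature is nonnegative (Theorem 2). The proof of necessity uses arbitrarily large slopes, and the result is global in nature. On bounded products of balls, the manifold form of Minty's theorem can hold although the cross-curvature takes negative values at every point. It can also hold locally and fail globally (Theorem 3).

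## 2. Preliminaries

We write $\nabla_1c$ and $\nabla_2c$ for the partial derivatives of $c$, and $M(x,y)\colon Y\to X^*$ for the derivative of $\nabla_1c(x,\cdot)$ at $y$. The functions $c(\cdot,y)$ are called *members*. For a bilinear form $B$, we put $B[v]=B(v,v)$.

**Assumption 1.** The coupling $c$ is *regular*, which means the following:

(i) $c$ is of class $C^3$, and every member is convex.

(ii) Every $M(x,y)$ is an isomorphism. For each $y$, the map $\nabla_2c(\cdot,y)$ is injective and has convex range. For each $x$, the map $\nabla_1c(x,\cdot)\colon Y\to X^*$ is a bijection, whose inverse we denote by $e(x,\cdot)$.

(iii) $\nabla_1c$ is uniformly continuous on bounded sets, and $e$ is bounded on bounded sets.

Assumption 1 is in force in Sections 2–4. By the implicit function theorem, $e$ is $C^2$, so (iii) is automatic in finite dimension. Condition (iii) also makes $\nabla_1c$ bounded on bounded sets.

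It is convenient to label members by their slopes. Define

$$G(v,u;p)=c(v,e(u,p))-c(u,e(u,p)),\qquad H(u,p)=\nabla_1^2c(u,e(u,p)).$$

The function $G$ is continuous, and

$$G(v,u;p)\ge\langle p,v-u\rangle,\qquad G(v,u;\nabla f(u))=f(v)-f(u)\quad\text{for every member } f. \tag{5}$$

As $(u,v,p)\to(u_0,u_0,p_0)$, Taylor's formula gives

$$G(v,u;p)=\langle p,v-u\rangle+\tfrac12H(u_0,p_0)[v-u]+o(\|v-u\|^2). \tag{6}$$

**Definition 1.** A set $A\subset X\times X^*$ is *$G$-monotone* if

$$G(v,u;p)+G(u,v;q)\le0,\qquad\forall (u,p),(v,q)\in A.$$

The homeomorphism $(u,p)\mapsto(u,e(u,p))$ identifies $G$-monotone sets with $c$-monotone sets. By Zorn's lemma, every such set lies in a maximal one. By (5), every $G$-monotone set is monotone in the usual sense. If $A$ corresponds to $T$, convexity of the members gives

$$\operatorname{res}^g_T=(A+\nabla g)^{-1}\circ\nabla g. \tag{7}$$

**Definition 2** (see [5, 7]). The cross-curvature is *nonnegative* if $p\mapsto H(u,p)[v]$ is convex for all $u,v\in X$.

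When $c$ is $C^4$, the cross-curvature of the cost $-c$ is, up to normalization, the second derivative of this function in a direction $\pi\in X^*$. The MTW condition requires it to be nonnegative only when $\langle\pi,v\rangle=0$. The strict MTW condition requires positivity for all such nonzero $\pi,v$.

A function $g$ is called *coercive* if $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

**Lemma 1** (see [4]). *Let $A\subset X\times X^*$ be monotone, and let $g\colon X\to\mathbb R$ be continuous, convex and coercive.*

*(i) If $A$ is maximal monotone, then $A+\partial g$ is onto.*

*(ii) If $g$ is strictly convex and Gâteaux differentiable and $A+\nabla g$ is onto, then $A$ is maximal monotone.*

Part (i) follows from Rockafellar's sum theorem and the surjectivity of coercive maximal monotone operators. For (ii), let $(x,p)$ be monotonically related to $A$, and choose $(u,q)\in A$ with $q+\nabla g(u)=p+\nabla g(x)$. Then $\langle\nabla g(x)-\nabla g(u),x-u\rangle\le0$, so $(x,p)=(u,q)$.

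## 3. Existence of the Resolvent

In finite dimension, the following lemma is due to Kim and McCann [7]. We include a proof for our setting.

**Lemma 2.** *If the cross-curvature is nonnegative, then $G(x_1,x_0;\cdot)$ is convex for all $x_0,x_1\in X$.*

*Proof.* Let $\bar p=\sum\mu_ip_i$ be a convex combination. Put $\bar y=e(x_0,\bar p)$ and $\psi=\sum\mu_ic(\cdot,e(x_0,p_i))$. By Assumption 1(ii), there is a $C^2$ curve $x_t$ from $x_0$ to $x_1$ along which $\nabla_2c(x_t,\bar y)$ is affine in $t$. Let $k(t)=\psi(x_t)-c(x_t,\bar y)$, so that $k'(0)=0$.

Fix $t$, and write $h(p)=H(x_t,p)[\dot x_t]$, $P=\nabla\psi(x_t)$ and $\bar P=\nabla_1c(x_t,\bar y)$. Differentiating $\nabla_2c(x_t,\bar y)$ twice and using the invertibility of $M$, we get

$$\langle\pi,\ddot x_t\rangle=-h'(\bar P)\pi,\qquad\forall\pi\in X^*.$$

Jensen's inequality gives $\nabla^2\psi(x_t)[\dot x_t]\ge h(P)$. Hence

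$$k''(t)\ge h(P)-h(\bar P)-h'(\bar P)(P-\bar P)\ge0.$$

Thus $k(1)\ge k(0)$, which is the required inequality. □

The next proof follows the plan of Simons and Zălinescu [13] for ordinary monotone operators, together with Fan's idea of convex-like functions [14]. The difficulty is that (3) is neither convex nor weakly closed in $(x,y)$. Step 1 overcomes this.

**Theorem 1.** *Let $c$ be regular, with nonnegative cross-curvature. Then every maximal $G$-monotone set $A$ is maximal monotone.*

*Proof.* Give $X$ an equivalent norm that is smooth and strictly convex [15]. Fix $x^*\in X^*$ and put $\varphi(x)=\frac12\|x\|^2-\langle x^*,x\rangle$. By Lemma 1(ii), it suffices to find $w$ with $(w,-\nabla\varphi(w))\in A$.

For $u\in X$, let

$$\psi_u=G(\cdot,u;-\nabla\varphi(u))-\varphi(u).$$

This is a member plus a constant. By (5),

$$\psi_u(x)+\varphi(x)\ge\varphi(x)-\varphi(u)-\langle\nabla\varphi(u),x-u\rangle\ge\tfrac12(\|x\|-\|u\|)^2. \tag{8}$$

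*Step 1. Averages and limits dominate members.* Let $\psi$ be either

- a finite convex combination of functions $f_\alpha=c(\cdot,y_\alpha)+t_\alpha$, or
- a finite-valued pointwise limit of such functions along an ultrafilter, with $(y_\alpha)$ bounded.

In both cases $\psi$ is convex and continuous, so $\psi+\varphi$ attains its minimum $m$ at some point $u$. We claim that

$$\psi_u\le\psi-m. \tag{9}$$

Put $p_\alpha=\nabla f_\alpha(u)$. In the first case, $\nabla\psi(u)$ is the corresponding average of the $p_\alpha$. In the second case, Assumption 1(iii) makes the $f_\alpha$ differentiable at $u$ uniformly in $\alpha$. Then $\psi$ is differentiable at $u$, and $\nabla\psi(u)$ is the weak limit of the $p_\alpha$.

By Lemma 2, $G(v,u;\cdot)$ is convex. Being continuous, it is also weakly lower semicontinuous. Since $G(v,u;p_\alpha)=f_\alpha(v)-f_\alpha(u)$, both cases give

$$G(v,u;\nabla\psi(u))\le\psi(v)-\psi(u).$$

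As $\nabla\psi(u)=-\nabla\varphi(u)$, this proves (9).

*Step 2. Finite subsets of $A$.* For $z=(x,p)\in A$, define

$$P_z(u,w)=\psi_u(x)+G(w,x;p)+\varphi(w).$$

Let $z_i=(x_i,p_i)\in A$ for $1\le i\le k$, and let $\varepsilon>0$. We show that some $(u,w)$ satisfies $P_{z_i}(u,w)<\varepsilon$ for all $i$.

By (8) and (9), every convex combination of functions $\psi_u$ dominates another such function. Also, $P_z$ is convex in $w$. Therefore the set

$$\{r\in\mathbb R^k:\ \exists(u,w)\ \ \forall i,\ \ r_i\ge P_{z_i}(u,w)\}$$

is convex. If our assertion failed, separation would give a probability vector $\mu$ with $\sum\mu_iP_{z_i}\ge\varepsilon$ everywhere.

Apply Step 1 to $\psi=\sum_j\mu_jG(\cdot,x_j;p_j)$. The resulting point $u$ satisfies

$$\sum_i\mu_iP_{z_i}(u,u)=\sum_i\mu_i\psi_u(x_i)+m\le\sum_{i,j}\mu_i\mu_jG(x_i,x_j;p_j)\le0,$$

which is a contradiction.

*Step 3. Passage to all of $A$.* Fix $z_0\in A$. For each pair $\alpha=(E,\varepsilon)$, where $E\subset A$ is finite and contains $z_0$ and $0<\varepsilon\le1$, choose $(u_\alpha,w_\alpha)$ by Step 2. The inequality $P_{z_0}(u_\alpha,w_\alpha)\le1$, together with (5) and (8), shows that these points are bounded. Hence the parameters $e(u_\alpha,-\nabla\varphi(u_\alpha))$ are bounded, and the functions $\psi_{u_\alpha}$ are pointwise bounded.

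Direct the pairs $\alpha$ by increasing $E$ and decreasing $\varepsilon$, and take an ultrafilter containing all tails. Let $w$ be the weak limit of $w_\alpha$, and let $\psi$ be the pointwise limit of $\psi_{u_\alpha}$. Since $\psi+\varphi\ge0$, Step 1 gives $u$ with $\psi_u\le\psi$. By weak lower semicontinuity in $w$,

$$P_z(u,w)\le0,\qquad\forall z\in A.$$

*Step 4. Maximality.* Put $q=\nabla\psi_u(w)$ and $\theta=\psi_u(w)+\varphi(w)\ge0$. For $z=(x,p)\in A$, (5) gives

$$G(x,w;q)+G(w,x;p)=P_z(u,w)-\theta\le-\theta.$$

Thus $(w,q)\in A$ by maximality. Taking $z=(w,q)$, we find $\theta=0$. So $w$ minimizes $\psi_u+\varphi$, and $q=-\nabla\varphi(w)$. □

## 4. Main Result

For the converse, we need a very steep member that is almost affine on a short segment. The next lemma finds such a segment without any growth assumption. Its proof is a one-sided version of the doubling argument in [16].

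**Lemma 3.** *Let $W$ be a set of unit vectors of $X$ such that $\nu(q)=\sup_{w\in W}\langle q,w\rangle$ is an equivalent norm on $X^*$. Let $f$ be a member, $a\in X$, $\Lambda>0$ and $0<\eta<\frac12$, and suppose that $N_0=\nu(\nabla f(a))>0$.*

*Then there are $u\in X$ and $w\in W$ such that, with $N=\nu(\nabla f(u))$ and $u^+=u+2\Lambda w/N$:*

*(i) $N\ge N_0/2$, and $u,u^+$ lie within distance $8\Lambda/(\eta N_0)$ of $a$;*

*(ii) $f(a)+\Lambda\le f(u)\le f(u^+)-\Lambda$;*

*(iii) $(1-\eta)N\le\langle\nabla f(x),w\rangle\le(1+\eta)N$ for all $x\in[u,u^+]$.*

*Proof.* Put $u_0=a$. Given $u_j$, let $N_j=\nu(\nabla f(u_j))$, choose $w_j\in W$ with $\langle\nabla f(u_j),w_j\rangle\ge(1-\eta)N_j$, and set $u_{j+1}=u_j+2\Lambda w_j/N_j$. By convexity,

$$f(u_{j+1})\ge f(u_j)+\Lambda,\qquad N_{j+1}\ge(1-\eta)N_j.$$

Stop at the first $j\ge1$ with $N_{j+1}\le(1+\eta)N_j$. Up to that index, $N_i\ge(1+\eta)^{i-1}N_0/2$ for $i\ge1$. The total length of the steps is therefore at most $8\Lambda/(\eta N_0)$. Since $\nabla f$ is bounded on bounded sets, the process must stop.

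Take $u=u_j$ and $w=w_j$. Then (i) and (ii) hold. Part (iii) follows because the derivative of $f$ in the direction $w$ is nondecreasing along $[u,u^+]$. □

**Lemma 4.** *Let $\dim X\ge2$, and suppose that every maximal $G$-monotone set is maximal monotone. Then, for all $a\ne a'$, at least one of the functions $G(a',a;\cdot)$ and $G(a,a';\cdot)$ is convex.*

*Proof.* Suppose that neither is convex.

*Step 1. Choice of directions.* By continuity, there is a pair $(p_1,p_2)$ with

$$G\Big(a',a;\frac{p_1+p_2}2\Big)>\frac{G(a',a;p_1)+G(a',a;p_2)}2. \tag{10}$$

Perturbing $p_2$, we obtain a second pair satisfying (10) whose difference is not parallel to $p_1-p_2$. Let $W$ consist of the unit vectors annihilated by at least one of the two differences. The two kernels are distinct closed hyperplanes, so their sum is $X$. Hence the associated function $\nu$ is a norm, and $\|q\|\le K\nu(q)$ for some $K$.

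Interchanging $a$ and $a'$, choose two further pairs and a set $W'$ in the same way. Fix $\Lambda$ such that $\Lambda>1+2|\gamma|$ whenever $\gamma$ is the value of $G(a',a;\cdot)$ or $G(a,a';\cdot)$ at an entry of one of the four pairs.

*Step 2. Steep members with equal values at $a$ and $a'$.* Let $D(y)=c(a',y)-c(a,y)$. By convexity,

$$\langle\nabla_1c(a,y),a'-a\rangle\le D(y)\le\langle\nabla_1c(a',y),a'-a\rangle.$$

By Assumption 1, $D$ is bounded on bounded sets, but unbounded both above and below. The exterior of a ball in $Y\cong X^*$ is connected, so $D$ has zeros of arbitrarily large norm. Since $e$ is bounded on bounded sets, there are members $f$ with $f(a)=f(a')$ whose slopes at both points are arbitrarily large.

*Step 3. Matching the levels.* Given $\eta$, take such a member and apply Lemma 3 at $a$ with $W$ and at $a'$ with $W'$. We choose $f$ so steep that, in both applications, $N\ge1/\eta$ and the distance in Lemma 3(i) is at most $\eta$. Denote the two selected points by $u$ and $u'$.

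Let $\eta\to0$ along a sequence. Passing to a subsequence, and interchanging $a,a'$ if necessary, we may assume that $f(u)\le f(u')$. By Lemma 3(ii),

$$f(a')=f(a)\le f(u)-\Lambda,\qquad f(u'^+)\ge f(u)+\Lambda.$$

Consequently,

$$f\big(\bar B(a',\eta)\big)\supset[f(u)-\Lambda,\ f(u)+\Lambda]. \tag{11}$$

From now on, $N$ and $w$ are those selected at $u$. Along a further subsequence, $\langle p_1-p_2,w\rangle=0$ for one fixed pair satisfying (10). Write $\gamma_i=G(a',a;p_i)$, and order the pair so that $d=\gamma_1-\gamma_2\in[0,\Lambda]$.

*Step 4. A monotone set of three points.* Choose $w^*\in X^*$ with $\|w^*\|=\langle w^*,w\rangle=1$, and put

$$u_1=u,\qquad u_2=u+\frac{d}{N}w,\qquad q_1=p_1,\qquad q_2=p_2+\sqrt\eta\,w^*.$$

By (6) and $1/N\le\eta$, for small $\eta$ we have

$$G(u_2,u_1;q_1)+G(u_1,u_2;q_2)=-\frac{d\sqrt\eta}{N}+O\Big(\frac{d^2}{N^2}\Big)\le0.$$

Lemma 3(iii) gives $f(u_2)-f(u)\to d$. By continuity of $G$,

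$$t:=\max_{i=1,2}\ \sup_{x\in\bar B(a',\eta)}\big(G(x,u_i;q_i)+f(u_i)-f(u)\big)\longrightarrow\gamma_1.$$

For small $\eta$, (11) provides $x\in\bar B(a',\eta)$ with $f(x)=f(u)+t$. Then $G(x,u_i;q_i)+f(u_i)-f(x)\le0$ for $i=1,2$. By (5), the set

$$\{(u_1,q_1),\ (u_2,q_2),\ (x,\nabla f(x))\}$$

is $G$-monotone. Let $A$ be a maximal $G$-monotone set containing it. By hypothesis, $A$ is maximal monotone.

*Step 5. The resolvent supplies a midpoint.* Put $\bar u=(u_1+u_2)/2$ and $\bar q=(q_1+q_2)/2$. Apply Lemma 1(i) with the function $\frac N2\|\cdot-\bar u\|^2$. We obtain $(u_*,p_*)\in A$ such that $h=N(u_*-\bar u)$ satisfies

$$\langle p_*-\bar q,h\rangle=-\|h\|^2,\qquad\|p_*-\bar q\|=\|h\|.$$

Ordinary monotonicity gives

$$0\le\frac N2\sum_{i=1}^2\langle p_*-q_i,u_*-u_i\rangle=-\|h\|^2+\frac{d\sqrt\eta}4.$$

Thus $h\to0$, $u_*\to a$ and $p_*\to(p_1+p_2)/2$. Since $f$ is convex and $\|\nabla f(u)\|\le KN$,

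$$f(u_*)\ge f(u)+\frac1N\Big\langle\nabla f(u),\frac d2w+h\Big\rangle\ge f(u)+(1-\eta)\frac d2-K\|h\|.$$

Finally, $G$-monotonicity between $(u_*,p_*)$ and $(x,\nabla f(x))$ yields

$$G(x,u_*;p_*)\le f(x)-f(u_*)\le t-(1-\eta)\frac d2+K\|h\|.$$

The right-hand side tends to $(\gamma_1+\gamma_2)/2$. This contradicts (10). □

**Theorem 2.** *Let $X$ be reflexive with $\dim X\ge2$, and let $c$ be regular. Let $g\colon X\to\mathbb R$ be continuous, strictly convex, Gâteaux differentiable and coercive. The following are equivalent:*

*(a) For every maximal $c$-monotone $T$, the resolvent $\operatorname{res}^g_T$ is defined on all of $X$.*

*(b) Every maximal $G$-monotone set is maximal monotone.*

*(c) The cross-curvature is nonnegative.*

*(d) $G(v,u;\cdot)$ is convex for all $u,v\in X$.*

*Proof.* Since $\nabla g$ is onto, (a) and (b) are equivalent by (7) and Lemma 1. By Theorem 1 and Lemma 2, (c) implies both (b) and (d).

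Conversely, assume (b) or (d), and fix $u$ and $v\ne0$. For each $t>0$, at least one of the functions

$$p\mapsto\frac2{t^2}\big(G(u+tv,u;p)-t\langle p,v\rangle\big),\qquad p\mapsto\frac2{t^2}\big(G(u,u+tv;p)+t\langle p,v\rangle\big)$$

is convex; under (b), this is Lemma 4. By (6), both converge pointwise to $H(u,\cdot)[v]$ as $t\to0$. Hence (c) holds. □

When these conditions are satisfied, we say that *Minty's theorem holds for $c$*.

## 5. Consequences

**Corollary 1.** *In the setting of Theorem 2, suppose that the cross-curvature is nonnegative, and let $T$ be maximal $c$-monotone. Then $\operatorname{res}^g_T$ is everywhere defined, single-valued and Bregman firmly nonexpansive. Its fixed points are the points $u$ that solve (2), and they form a closed convex set.*

*Proof.* By (7) and Theorem 2, it is the Bregman resolvent of a maximal monotone operator $A$. The solutions $u$ of (2) are the zeros of $A$. □

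These are the resolvent properties used in [1, Lemmas 9 and 10]. Here $T$ may be set-valued, discontinuous and only partially defined.

The next result determines when maximal sets fill the manifolds of [10].

**Corollary 2.** *Let $X=\mathbb R^n$, $n\ge2$, and let $c$ be regular. Every maximal $c$-monotone set is an $n$-dimensional topological manifold without boundary if and only if the cross-curvature is nonnegative.*

*Proof.* A maximal $G$-monotone set $A$ is closed and monotone. Hence $(u,p)\mapsto u+p$ is bi-Lipschitz on $A$ and has closed image. By invariance of domain, $A$ is an $n$-manifold if and only if this image is $\mathbb R^n$. By Lemma 1, that happens if and only if $A$ is maximal monotone. Now apply Theorem 2. □

**Corollary 3.** *Let $n\ge2$, and let $f\in C^3(\mathbb R^n)$ be coercive with positive definite Hessian. Minty's theorem holds for $c(x,y)=f(x+y)$ if and only if $p\mapsto(\nabla^2f^*(p))^{-1}$ is convex in the order of symmetric matrices, where $f^*$ is the Fenchel conjugate of $f$.*

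*Proof.* The map $\nabla f$ is a diffeomorphism of $\mathbb R^n$. So $c$ is regular, and $H(u,p)=(\nabla^2f^*(p))^{-1}$. □

For $f(x)=\sum\cosh x_i$, we have $H=\operatorname{diag}\big(\sqrt{1+p_i^2}\big)$, so Minty's theorem holds. For $f(x)=\frac12|x|^2+\frac14|x|^4$, the matrix $H$ is nonconstant and of size $O(1+|p|^{2/3})$. It therefore cannot be convex, and Minty's theorem fails.

## 6. Examples

Let $Y=X^*$ and

$$c(x,y)=\langle y,x\rangle+\varepsilon F(x)\cdot\Phi(y),$$

where $F$ and $\Phi$ take values in $\mathbb R^k$. Fix $(x_0,y_0)$, and put $U=F'(x_0)$ and $V=\Phi'(y_0)$. Then $M=I+\varepsilon U^*V$, which is invertible in all cases below.

For $x=x_0+\xi$ and $y=y_0+\zeta$, write

$$R=F(x)-F(x_0)-U\xi,\qquad S=\Phi(y)-\Phi(y_0)-V\zeta,$$

$$p=\nabla_1c(x_0,y)-\nabla_1c(x_0,y_0)=M\zeta+\varepsilon U^*S,$$

$$q=\nabla_2c(x,y_0)-\nabla_2c(x_0,y_0)=M^*\xi+\varepsilon V^*R.$$

Direct expansion gives

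$$\sigma\big((x_0,y_0),(x,y)\big)-\langle M^{-1}p,q\rangle=\varepsilon R\cdot\Gamma S,\qquad\Gamma=I-\varepsilon VM^{-1}U^*. \tag{12}$$

The left-hand side is $G(x,x_0;\cdot)$ minus its affine approximation at the slope $\nabla_1c(x_0,y_0)$. Thus condition (d) holds exactly when (12) is always nonnegative. For smooth data, letting $\xi,\zeta\to0$ shows that the cross-curvature in the directions $v=\xi$, $\pi=M\zeta$ equals

$$\varepsilon F''(x_0)[\xi]\cdot\Gamma\,\Phi''(y_0)[\zeta]. \tag{13}$$

**Example 1.** Let $\dim X\ge2$ and $c(x,y)=\langle y,x\rangle+f(x)k(y)$. Assume that $f$ is convex and not affine, and that $k\ge0$. Assume also that both functions are $C^3$, that their derivatives are uniformly continuous on bounded sets, and that $\operatorname{Lip}(f)\operatorname{Lip}(k)<1$.

By the contraction principle, $c$ is regular. The right-hand side of (12) is

$$\frac{D_f(x,x_0)\,D_k(y,y_0)}{1+\langle\nabla f(x_0),\nabla k(y_0)\rangle},$$

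where $D_f$ and $D_k$ denote the Bregman remainders. Hence Minty's theorem holds if and only if $k$ is convex.

**Example 2** (the strict MTW condition does not suffice). On $\mathbb R^n$, $n\ge2$, let

$$h(x)=\sqrt{1+|x|^2},\qquad f(x)=\tfrac32N^{-2}\chi(x)\cos(Nx_1).$$

Here $0\le\chi\le1$ is a smooth cutoff equal to $1$ near $0$. For unit $\xi$, put $r(x,\xi)=f''(x)[\xi]/h''(x)[\xi]$. Taking the support of $\chi$ small and then $N$ large, we have

$$|r(x,\xi)|\le\tfrac32\xi_1^2+\tfrac1{20},\qquad r(0,e_1)=-\tfrac32,\qquad |f|\le\tfrac12.$$

For small $\varepsilon>0$, the coupling

$$c(x,y)=x\cdot y+\varepsilon\big(h(x)h(y)-f(x)f(y)\big)$$

is convex in $x$ and, by the contraction principle, regular. By (13), its cross-curvature has the sign of $1-r(x,\xi)r(y,\zeta)+O(\varepsilon)$, with a uniform error.

If $\xi\cdot M\zeta=0$ for unit vectors $\xi,\zeta$, then $\xi_1^2+\zeta_1^2\le1+O(\varepsilon)$. So $|r(x,\xi)r(y,\zeta)|\le0.64+O(\varepsilon)$, and the strict MTW condition holds. At $x=y=0$ and $\xi=\zeta=e_1$, the cross-curvature is negative. By Theorem 2, Minty's theorem fails.

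Our last example concerns bounded domains. Guided by Corollary 2, we say that $c$ has the *Minty property on an open set* $\Omega\subset\mathbb R^n\times\mathbb R^n$ if every maximal $c$-monotone subset of $\Omega$ is an $n$-dimensional topological manifold without boundary.

**Theorem 3.** *Let $n\ge2$, let $B\subset\mathbb R^n$ be the open ball of radius $4$ about $0$, and let $\Omega=B\times B$. There is a polynomial coupling $c$, convex in $x$ and with $\|M-I\|\le\frac12$ on $\Omega$, such that:*

*(i) the cross-curvature takes negative values at every point of $\Omega$;*

*(ii) $c$ has the Minty property on every sufficiently small product of open balls in $\Omega$;*

*(iii) $c$ does not have the Minty property on $\Omega$.*

*Proof.* Write $x=(\hat x,x'')\in\mathbb C\times\mathbb R^{n-2}$, and similarly for $y$. Put $L=225$ and

$$W(x,y)=\tfrac12|\hat x|^2|\hat y|^2-L\operatorname{Re}\big(\hat x^2\,\overline{\hat y}^{\,2}\big)-\operatorname{Im}\big(\hat x^3\,\overline{\hat y}^{\,3}\big)+L'\big(|x''|^2|y|^2+|x|^2|y''|^2\big).$$

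We take $c=|x|^2+x\cdot y+\varepsilon W$, choosing first $L'$ and then a small $\varepsilon>0$. The term $|x|^2$ ensures convexity. It affects neither $\sigma$ nor the curvature, so we omit it below.

Write $W=F\cdot\Phi$ with polynomial maps $F,\Phi$, and cut these off smoothly outside the ball of radius $5$. For small $\varepsilon$, we have $\|M-I\|\le\frac12$ everywhere. Now $\sigma(z,z')=(x-x')\cdot\bar M(y-y')$, where $\bar M$ is an average of values of $M$. Hence

$$\sigma(z,z')\ge0\quad\Longrightarrow\quad|z-z'|\le\sqrt2\,|s(z)-s(z')|,\qquad s(x,y):=x+y. \tag{14}$$

*Step 1. A moment inequality.* Let $(\xi,\zeta)$ be a random vector with $\mathbb E|\xi|^2=\mathbb E|\zeta|^2=1$, and let $(\tilde\xi,\tilde\zeta)$ be an independent copy. Put

$$\tau=\mathbb E(\xi\cdot\tilde\zeta+\tilde\xi\cdot\zeta)^2,\qquad\rho=\mathbb E|\xi''|^2+\mathbb E|\zeta''|^2,\qquad\alpha=\mathbb E\hat\xi^2,\qquad\beta=\mathbb E\hat\zeta^2.$$

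For $|x_0|,|y_0|\le5$, the quantity $Q=\frac14\,\mathbb EF''(x_0)[\xi]\cdot\mathbb E\Phi''(y_0)[\zeta]$ equals

$$Q=\tfrac12\mathbb E|\hat\xi|^2\,\mathbb E|\hat\zeta|^2-L\operatorname{Re}(\alpha\bar\beta)-9\operatorname{Im}\big(\hat x_0\overline{\hat y_0}\,\alpha\bar\beta\big)+L'\rho. \tag{15}$$

Suppose that $\tau=\rho=0$. Then the support of $(\xi,\zeta)$ spans a subspace of $\mathbb R^2\times\mathbb R^2$ on which $\xi\cdot\zeta$ vanishes, and both projections of this subspace are nonzero. If one projection is onto, the subspace is the graph of a skew map, so $\hat\zeta=\pm i\hat\xi$ with a fixed sign. Otherwise, the two projections are perpendicular lines. In either case $\beta=-\alpha$, and (15) gives $Q\ge\frac12$.

All these quantities depend continuously on $(x_0,y_0)$ and on the second-moment matrix of $(\xi,\zeta)$, which range over compact sets. So there is $\delta>0$ such that $Q-L'\rho\ge\frac14$ whenever $\tau,\rho\le\delta$. Choosing $L'$ large, we obtain

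$$\tau\le\delta\quad\Longrightarrow\quad Q\ge\tfrac14. \tag{16}$$

On the other hand, $\xi=\zeta=e_1$ gives $Q\le\frac12-225+144<0$ on $\Omega$. By (13), this proves (i) for small $\varepsilon$.

*Step 2. Local extension.* Let $z_i=(x_i,y_i)$, $1\le i\le l$, be a $c$-monotone set in a product $\Omega'\subset\Omega$ of open balls of radius at most $r$. Let $|s_0-s(z_1)|\le r$. We claim that, for small $r$ and $\varepsilon$, some $z$ with $s(z)=s_0$ satisfies $\sigma(z,z_i)\ge0$ for all $i$. The constants below do not depend on the finite set.

The function $\min_i\sigma(\cdot,z_i)$ tends to $-\infty$ at infinity on $\{s=s_0\}$. It therefore attains its maximum there at some $z_0=(x_0,y_0)$. Suppose that this maximum is $-m<0$.

Use the notation of (12) at $z_0$, with an index $i$ for $z_i$. The gradient of $\sigma(\cdot,z_i)$ at $z_0$ is $-(p_i,q_i)$. Optimality thus gives probability weights on the active indices for which $\mathbb Ep=\mathbb Eq$. Hence $\mathbb E\xi-\mathbb E\zeta=O(\varepsilon)$. Since $\mathbb E\xi+\mathbb E\zeta=O(r)$, all $\xi_i,\zeta_i$ are $O(r+\varepsilon)$.

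Put $a=\mathbb E|\xi|^2$, $a'=\mathbb E|\zeta|^2$ and $b_{ij}=\sigma(z_0,(x_i,y_j))$. For active $i,j$,

$$b_{ij}+b_{ji}=-2m-\sigma(z_i,z_j)<0. \tag{17}$$

Average (12) over independent $i,j$. As $\mathbb Ep=\mathbb Eq$, the term $\langle M^{-1}\mathbb Ep,\mathbb Eq\rangle$ is nonnegative. Therefore

$$0>\mathbb Eb_{ij}\ge\varepsilon\,\mathbb ER\cdot\Gamma\,\mathbb ES\ge-C\varepsilon aa'. \tag{18}$$

In particular, $aa'>0$. The sums in (17) are bounded and have one sign, so (18) gives $\mathbb E(b_{ij}+b_{ji})^2\le C\varepsilon aa'$. We also have $|b_{ij}-\xi_i\cdot\zeta_j|\le C\varepsilon|\xi_i||\zeta_j|$.

It follows that $(\xi/\sqrt a,\zeta/\sqrt{a'})$ has $\tau\le C\varepsilon\le\delta$. By (16) and Taylor's formula,

$$\mathbb ER\cdot\Gamma\,\mathbb ES=aa'\big(Q+O(r+\varepsilon)\big)>0.$$

This contradicts (18) and proves the claim.

Now let $T$ be maximal in $\Omega'$, let $z_1\in T$, and let $s_0$ be close to $s(z_1)$. By (14), the points obtained for finite subsets of $T$ containing $z_1$ lie in one compact subset of $\Omega'$. Compactness and maximality give $s_0\in s(T)$. So $s(T)$ is open, and $s$ is bi-Lipschitz on $T$ by (14). This proves (ii).

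*Step 3. Global failure.* Let $x_1,x_2,x_3\in\mathbb C\times\{0\}$ be the cube roots of unity. Put

$$y_j=(i+\varepsilon\lambda)x_j,\qquad\lambda=\tfrac14-L,\qquad z_j=(x_j,y_j).$$

We have $W(x_j,ix_j)=L-\frac12$ and $W(x_j,ix_k)=-\frac L2-\frac12$ for $j\ne k$. Hence

$$\sigma(z_j,z_k)=3\varepsilon(\lambda+L)+O(\varepsilon^2)=\tfrac34\varepsilon+O(\varepsilon^2)>0,\qquad j\ne k.$$

Since $W(x,y)=O(|x|^2|y|^2)$ on $\Omega$, every $z=(x,-x)\in\Omega$ satisfies

$$\frac13\sum_j\sigma(z,z_j)=-\big(1+O(\varepsilon)\big)|x|^2-\frac\varepsilon4+O(\varepsilon^2)<0.$$

So a maximal $c$-monotone set $T\subset\Omega$ containing $z_1,z_2,z_3$ has $0\notin s(T)$.

Suppose that $T$ is an $n$-manifold. Then $s(T)$ is open, by invariance of domain. By (14), points of $T$ lying over the segment $[0,s(z_1)]$ satisfy $|x|,|y|\le3+O(\varepsilon)$. Since $T$ is closed in $\Omega$, the set $s(T)$ meets this segment in a nonempty, relatively open and closed subset. Thus $0\in s(T)$, a contradiction. This proves (iii). □

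**Remark 1.** Consider any condition imposed separately on the germ of the coupling at each point. If it is necessary for the Minty property on products of balls, then (ii) shows that the above coupling satisfies it throughout $\Omega$. By (iii), it is not sufficient. Hence no curvature condition of any order characterizes the Minty property on such domains. This parallels Kristensen's theorem that quasiconvexity is not a local property [17].

## 7. Conclusion

For regular convex couplings on reflexive spaces of dimension at least two, maximality guarantees an everywhere defined Bregman resolvent exactly when the cross-curvature is nonnegative. On bounded products of balls, the corresponding manifold property has no local characterization. Our results concern the bifunctions and trifunctions generated by a coupling. General trifunctions in (1), including those with a nonzero defect $\alpha$, are not classified here.
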